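# Near-Optimal Qubit Routing for Commuting Gates at Every Density and on Every Hardware Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Most quantum processors couple only a few pairs of qubits, so circuits must be routed by inserting swap gates. We determine the cost of routing a block of commuting two-qubit gates in which each of $n$ qubits takes part in at most $d$ gates. On square and heavy-hex lattices, depth $O(\sqrt{nd})$ and $O(n\sqrt{nd})$ swaps always suffice, and random instances require this much for every $d\ge4$. The previous depth bound was $O(\min\{n,d\sqrt n\})$. We then treat arbitrary connected hardware graphs. Two efficiently computable parameters give the optimal gate count and the optimal depth up to polylogarithmic factors, both in the worst case and for random instances. The first measures how fast balls grow in the hardware graph. The second is the maximum of the first over all normalized node weightings. All upper bounds are attained by randomized polynomial-time algorithms.

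## 1 Introduction

A quantum processor usually offers two-qubit gates only along the edges of a sparse *hardware graph*. A compiler therefore inserts swap gates that bring interacting qubits together. This task is called *qubit routing*. Every extra gate and every extra layer adds noise, so the cost of routing limits the instances that a device can handle.

**Commuting gates.** The cost layer of the Quantum Approximate Optimization Algorithm [2] and IQP circuits [3] consist of commuting gates, which may be executed in any order. Such a block is described by an *algorithm graph* with one edge per gate. Stargalla and Wagner [1] formalized its routing as the Token Meeting Problem. They showed that the worst case on $n$ qubits needs $\Theta(n^2)$ swaps. They also computed optimal solutions for random algorithm graphs of varying density on eight and nine qubits.

**The role of density.** In their experiments, gate-by-gate routing works well for sparse graphs and a fixed swap network works well for dense ones. The known guarantees split in the same way. For maximum degree $d$ on a square grid, routing $d+1$ matchings one after another gives depth $O(d\sqrt n)$ [3]. Bringing all pairs together gives depth $O(n)$ [4]. We ask what the optimal cost is between these extremes, and which property of the hardware determines it.

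### 1.1 Our Contribution

We first settle the question on lattices up to constant factors. In dimension $k\ge2$, the worst-case depth is $\Theta(d^{1-1/k}n^{1/k})$, and the worst-case swap count is $n$ times as large (Theorems 3.3 and 3.5). Random algorithm graphs attain both bounds. On a square or heavy-hex lattice with $d=\sqrt n$, for example, the optimal depth is $\Theta(n^{3/4})$, whereas both methods above give $O(n)$.

We then answer the question for every connected hardware graph $H$, with no assumption on its degrees. We define parameters $\Phi_d(H)$ and $\Psi_d(H)$. Every algorithm graph of maximum degree $d$ can be routed with $O(\Phi_d(H))$ gates, and it can be routed in depth $O(\Psi_d(H)\log^8n)$. Random instances need $\Omega(\Phi_d(H)/\log^4n)$ gates and depth $\Omega(\Psi_d(H)/\log^4n)$ (Theorems 4.3 and 5.9). In particular, no planar layout beats the square grid on these instances by more than a polylogarithmic factor.

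The main difficulty is the upper bound on depth. We convert a fractional routing plan into a random stirring of the qubits. The growth of entropy under stirring then shows that the same pairs do not meet too often.

### 1.2 Related Work

For circuits with a fixed gate order, Yuan and Zhang [7] showed that the worst-case depth overhead is of the order of the routing number $\mathrm{rt}(H)$ of Alon, Chung and Graham [8]. For commuting gates this gives depth $O(d\cdot\mathrm{rt}(H))$, which by our results can be too large by a polynomial factor. Swap networks for dense commuting circuits are studied in [4, 5]. Drăgoi and Egger [6] recently gave a heuristic for grids and report savings of order $\sqrt n$ on sparse graphs. We are not aware of earlier matching bounds at intermediate densities, even for the square grid.

For the complete algorithm graph, the minimum number of swap layers is the *acquaintance time* of Benjamini, Shinkar and Tsur [9]. It is always $O(n^{3/2})$ [10]. We note that [9, Proposition 4.3] already refutes the conjecture in [1] that $O(n)$ layers suffice on all trees, since the quadratic subdivided star spans a graph of acquaintance time $\Theta(n^{3/2})$.

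Several of our tools are classical. Lemma 2.4 adapts the input/output argument of Hong and Kung [11]; see [12] for sparse matrices and [9, Proposition 4.4] for a related separator bound. Lemma 4.1 uses recursive blocking as in hierarchical memories [13]. On lattices we combine tours in the spirit of Few [14] with the scheduling theorem of Leighton, Maggs and Rao [15]. The duality between weightings and flows follows [17, 18]. Inequality (3) is a discrete form of Liggett's inequality for the exclusion process [19]. Lemma 5.2 is close in spirit to bufferless packet routing [20].

## 2 Hardware Parameters and Random Instances

We follow the notation of [1]. The hardware graph $H=(V,E)$ is connected, the algorithm graph is $A=(Q,C)$, and $|V|=|Q|=n$. The elements of $V$, $Q$ and $C$ are called *nodes*, *tokens* and *connections*. Unless stated otherwise, $4\le d<n$.

**Solutions.** A *placement* is a bijection $f:Q\to V$. A *full solution* consists of an initial placement and a sequence of layers. Each layer is a matching of $H$ whose edges carry gates. A *swap* exchanges the two tokens on its edge. An *algorithm gate* executes the connection between them. Every connection must be executed exactly once.

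We write $\mathrm{MS}(H,A)$ for the minimum number of swaps and $\mathrm{MD}(H,A)$ for the minimum number of layers. We write $\mathrm{MT}(H,A)$ for the minimum number of layers that contain swaps. Thus
$$\tfrac2n\,\mathrm{MS}(H,A)\le \mathrm{MT}(H,A)\le \mathrm{MD}(H,A). \tag{1}$$
Our lower bounds allow a free choice of the initial placement. Our upper bounds hold for every prescribed one.

**Path operations.** The tokens at the ends of a path with $b$ nodes can be exchanged with at most $2b$ gates on that path, leaving all other tokens in place. The same holds for executing their connection. Since every permutation is a product of two involutions, any permutation of the tokens can be realized by two sets of disjoint exchanges.

**Definition 2.1.** Let $I=\lfloor\log_2d\rfloor$ and $s_i=\lceil n/2^i\rceil$ for $0\le i\le I$. For $w:V\to\mathbb R_{\ge0}$, the weight of a path is the total weight of its nodes, including both ends. Let $\rho_i(x,w)$ be the average of the $s_i$ smallest among the $n$ numbers
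$$\min\{\text{weight of an $x$–$y$ path}\},\qquad y\in V.$$
We define
$$\Phi_d(H,w)=\min_{x\in V}\ n\sum_{i=0}^I2^i\rho_i(x,w),\qquad \Phi_d(H)=\Phi_d(H,\mathbf 1),\qquad \Psi_d(H)=\max_{w(V)=1}\Phi_d(H,w).$$

Both parameters are nondecreasing in $d$. We have $s_I\ge2$, $\Phi_d(H)\ge nd$ and $d\le\Psi_d(H)\le2nd$.

**Example 2.2.** The complete graph and the star both have $\Phi_d=\Theta(nd)$. The complete graph has $\Psi_d=\Theta(d)$. The star has $\Psi_d=\Theta(nd)$, as one sees by putting all weight on its centre. On the square grid, $\rho_i(x,\mathbf 1)=\Theta(\sqrt{s_i})$, and hence $\Phi_d=\Theta(n\sqrt{nd})$.

### 2.1 Random Algorithm Graphs

Let $h=\lfloor d/2\rfloor$, and let $\sigma_1,\dots,\sigma_h$ be independent uniformly random permutations of $Q$. The graph $A_{n,d}$ has the connections $\{p,\sigma_i(p)\}$, with loops and repetitions removed. This is the permutation model of a random regular graph, and its maximum degree is at most $d$. *With high probability* means with probability tending to $1$ as $n\to\infty$, uniformly in $d$.

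**Lemma 2.3.** *For every set $F$ of token pairs, the graph $A_{n,d}$ satisfies*
$$\Pr[C\subseteq F]\le\big(e(2|F|+n)/n^2\big)^{nh}. \tag{2}$$
*With high probability, it also has the following properties.*

- (A1) *Every $X\subseteq Q$ with $|X|\le n/2$ is joined to $Q\setminus X$ by a matching of at least $|X|/16$ connections.*
- (A2) *Every $X\subseteq Q$ spans at most $3|X|\ln n+4d|X|^2/n$ connections.*
- (A3) *$|C|\ge nd/2000$.*

The proof is given in Appendix A. We call a graph *typical* if it satisfies (A1)–(A3).

Given a full solution and $U\subseteq V$, let $t(U)$ be the number of *boundary gates*, that is, gates with exactly one node in $U$. Let $g(U)$ be the number of algorithm gates with at least one node in $U$.

**Lemma 2.4.** *If $A$ is typical and $1\le|U|\le n/2$, then*
$$t(U)\ge|U|/32\qquad\text{and}\qquad g(U)=O(\log n+d|U|/n)\cdot t(U).$$

*Proof.* Apply (A1) to the tokens that start in $U$. Each connection of the matching has a token that takes part in a boundary gate. A gate involves two tokens, which gives the first claim.

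Now list the gates in order of execution. Split the list into $\lceil t(U)/|U|\rceil\le33\,t(U)/|U|$ periods, each with at most $|U|$ boundary gates. Within one period, at most $2|U|$ tokens take part in gates that touch $U$. Applying (A2) to these tokens gives the second claim. ∎

## 3 Bounds on Lattices

In this section, we determine swap count and depth on lattices up to constant factors.

**Definition 3.1.** Let $k\ge2$ and $c\ge1$. We call $H$ a *$k$-dimensional lattice* with constant $c$ if there is a surjection $\pi:V\to[L]^k$ with the following properties:

- Each fibre has at most $c$ nodes.
- Adjacent nodes $u,v$ satisfy $\|\pi(u)-\pi(v)\|_\infty\le1$.
- Nodes with $\|\pi(u)-\pi(v)\|_\infty\le1$ have distance at most $c$ in $H$.

Rectangular patches of the square, hexagonal and heavy-hex lattices with bounded aspect ratio are examples with $k=2$. To see this, cut the usual drawing into boxes of constant size. Throughout this section, implied constants depend only on $k$ and $c$. In particular, $H$ has bounded degree and $n=\Theta(L^k)$.

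### 3.1 Upper Bounds

The idea is to let a token visit all of its partners on one tour. We first construct tours that load the grid evenly.

**Lemma 3.2.** *Let $L$ be a power of two and $d\ge1$. Suppose that each point of the grid $[L]^k$ holds at most one* traveller *and at most one* host*. Consider a bipartite graph of maximum degree at most $d$ between travellers and hosts. Then each traveller has a closed walk from its point through the points of all its neighbours, using no directed edge twice, such that:*

- *each walk has length $O(d^{1-1/k}L)$;*
- *each edge lies on $O(d^{1-1/k}L)$ walks.*

*Proof.* We may assume $d\le L^k$. Let $\ell$ be the smallest power of two with $\ell\ge L/d^{1/k}$. Cut the grid into $(L/\ell)^k\le d$ cubes of side $\ell$.

The *anchors* of a traveller are the points congruent to its own point modulo $\ell$, one in each cube. Its *backbone* is the union of all axis-parallel lines through its anchors. The backbone is connected and has at most $kd\ell$ points. A given point lies on the backbones of at most $k\ell$ residue classes, and hence of at most $kd\ell$ travellers.

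For each traveller and each cube, list its anchor followed by the points of its neighbours in that cube. Request a *link* between any two consecutive distinct entries. A traveller requests at most $d$ links, and a point is an end of at most $3d$ links. The links within a cube therefore split into $O(d)$ matchings.

Every permutation of $[\ell]^k$ can be realized by $O(\ell)$ swap layers [8]. Apply this to each matching and follow the trajectories. This realizes the links by walks of length $O(\ell)$, with $O(d\ell)$ walks in total through each point.

The backbone and the links of a traveller form a connected subgraph with $O(d\ell)$ points. Each point belongs to $O(d\ell)$ of these subgraphs. A depth-first tour of a spanning tree of each subgraph has the required properties. ∎

We schedule the tours with the theorem of Leighton, Maggs and Rao [15]. Suppose that packets have walks of length at most $\tau$ that repeat no directed edge, and that each edge lies on at most $\tau$ walks. Then all packets can be delivered in $O(\tau)$ steps, with at most one packet crossing each directed edge per step and $O(1)$ packets in transit queued at each edge. Such a schedule can be found in randomized polynomial time [16].

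**Theorem 3.3.** *If $H$ is a $k$-dimensional lattice and $A$ has maximum degree at most $d$, then*
$$\mathrm{MD}(H,A)=O(d^{1-1/k}n^{1/k})\qquad\text{and}\qquad \mathrm{MS}(H,A)=O(d^{1-1/k}n^{1+1/k}).$$

*Proof.* Schedule the tours of Lemma 3.2 as above while the hosts stay in place. At any time, each point holds at most $b$ travellers and hosts, where $b$ depends only on $k$. We may assume that $n$ is large. By merging boundedly many consecutive values in each coordinate, we may then assume that $L$ is a power of two and that each fibre has at least $2b$ nodes.

Suppose first that $A$ is bipartite. Number the tokens within each fibre. We treat the $O(1)$ ordered pairs $(i,j)$ of numbers one after another. The *participants* are the tokens numbered $i$ on the first side of $A$, acting as travellers, and those numbered $j$ on the second side, acting as hosts.

We simulate the schedule by keeping every participant in the fibre of its current point. In one step, each moving participant is assigned its own node of the target fibre among those that hold no participant. Such nodes exist because fibres have at least $2b$ nodes. These exchanges are disjoint and use paths of bounded length. Since $H$ has bounded degree, they take depth $O(1)$.

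Before and after each step, we execute the pending connections between participants in a common fibre, again in depth $O(1)$. At the end we undo all swaps. The total depth is $O(d^{1-1/k}L)$.

For general $A$, a locally maximal cut contains at least half of the connections at every token. Hence $A$ is a union of bipartite graphs with maximum degrees at most $d,d/2,d/4,\dots$. Since $k\ge2$, their depth bounds form a geometric series. The bound on swaps follows from (1). ∎

The sparse IQP circuits of Bremner, Montanaro and Shepherd have maximum degree $O(\log n)$ with high probability. Theorem 3.3 lowers their depth on the square lattice from $O(\sqrt n\log n)$ [3, Theorem 3] to $O(\sqrt{n\log n})$.

### 3.2 Lower Bounds

There are too many swap sequences for a direct union bound. We therefore count only coarse descriptions of them.

**Lemma 3.4.** *Let $H$ be a $k$-dimensional lattice, $\ell=\lceil L/d^{1/k}\rceil$ and $0<\varepsilon<1$. There is a family of $2^{O(n\log d+\varepsilon nd)}$ sets of token pairs, each of size $O((\varepsilon+1/d)n^2)$, such that every $A$ with $\mathrm{MS}(H,A)\le\varepsilon nd\ell$ has all its connections in one member of the family.*

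*Proof.* Put $s=\ell^k=\Theta(n/d)$. Cut $[L]^k$ into boxes of side $\ell$, where the last box in each direction may be shorter. The preimages of the $O(d)$ boxes are called *cells*. For a cell $Z$, let $Z^{(j)}$ be the union of the cells whose box indices differ from those of $Z$ by at most $j$ in each coordinate. The cells in $Z^{(1)}$ are *close* to $Z$.

Perform the swaps of a solution one at a time. For each cell $Z$, divide time into *epochs* by starting a new one after every $s\ell$ swaps that touch $Z^{(2)}$. A swap is counted for $O(1)$ cells. So the total number of epochs is at most some $K=O(d+\varepsilon nd/s)$, and
$$sK=O(n+\varepsilon nd).$$

The *bag* of an epoch of $Z$ is the set of tokens that lie in $Z^{(1)}$ at some time during the epoch. Such a token either begins the epoch in $Z^{(2)}$ or takes part in at least $\ell$ of the counted swaps. Hence each bag has $O(s)$ tokens. Any two tokens that are ever adjacent share a bag. The set $F$ of pairs sharing a bag therefore contains $C$, and
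$$|F|=O(Ks^2)=O((\varepsilon+1/d)n^2).$$

It remains to count the possible sets $F$. Define a graph $\Gamma$ on the epochs. Join consecutive epochs of the same cell, and join epochs of distinct close cells if they overlap in time. Two cells with $a$ and $a'$ epochs give at most $a+a'$ overlapping pairs. These pairs form a monotone path in $[a]\times[a']$, for which there are at most $3^{a+a'}$ choices. The numbers of epochs per cell can be chosen in at most $2^K$ ways. Thus $\Gamma$ has $O(K)$ edges, and there are $2^{O(K)}$ possibilities for $\Gamma$.

The epochs whose bags contain a given token $p$ form a connected subgraph of $\Gamma$. Indeed, while $p$ is in a cell $Y$, it is recorded by the current epochs of the cells close to $Y$. Each of these is equal or adjacent to the current epoch of $Y$. After the next swap, $p$ is still in $Y^{(1)}$, and the epoch of $Y$ is the same or the next one.

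This subgraph can be encoded by the initial cell of $p$ and a graph search, which spends one bit on each neighbour of each epoch that it reaches. Over all tokens, the number of bits is at most
$$O(n\log d)+\sum_{\beta}|\mathrm{bag}(\beta)|\deg_\Gamma(\beta)=O(n\log d+sK).$$
Together with $\Gamma$, these bits determine $F$. ∎

**Theorem 3.5.** *Let $H$ be a $k$-dimensional lattice. With high probability, $A=A_{n,d}$ satisfies*
$$\mathrm{MS}(H,A)=\Theta(d^{1-1/k}n^{1+1/k})\qquad\text{and}\qquad \mathrm{MT}(H,A),\ \mathrm{MD}(H,A)=\Theta(d^{1-1/k}n^{1/k}).$$

*Proof.* By (1) and Theorem 3.3, only the lower bound on swaps remains. Choose a small constant $\varepsilon$ and a large constant $d_0$. For $d\ge d_0$, the family of Lemma 3.4 has at most $2^{nh}$ members. By (2), each contains $C$ with probability at most $4^{-nh}$. Hence $\mathrm{MS}(H,A)>\varepsilon nd\ell$ with probability at least $1-2^{-nh}$.

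For $d<d_0$, consider the cuts $\{v:\pi(v)_1\le j\}$ with $L/4\le j\le L/2$. Both sides of each cut have $\Omega(n)$ nodes. By Lemmas 2.3 and 2.4, with high probability each cut is crossed by $\Omega(n)$ gates. A gate crosses at most one of the cuts, and only $O(n)$ gates are algorithm gates. So there are $\Omega(nL)$ swaps. ∎

## 4 Gate Count on Arbitrary Hardware Graphs

We now drop all assumptions on $H$ except connectivity. The minimum total number of gates is $\mathrm{MS}(H,A)+|C|$.

### 4.1 Upper Bounds

**Lemma 4.1.** *If $|C|\le nd$, then $\mathrm{MS}(H,A)+|C|=O(\Phi_d(H))$.*

*Proof.* Let $x$ attain the minimum in Definition 2.1 for $w=\mathbf 1$, and write $\rho_i=\rho_i(x,\mathbf 1)$. Order the nodes by distance from $x$, and let $B_i$ consist of the first $s_i$ nodes. By path operations, any permutation of the tokens on $B_i$ costs at most $4s_i\rho_i$ swaps.

Halve $Q$ repeatedly, so that level $j$ consists of $2^j$ groups of size at most $\lceil n/2^j\rceil$. Since $n/2^i>1$, any two groups of level $i+2$ fit into $B_i$ together. For two such groups $X,Y$ located in $B_i$, possibly equal, we define a procedure $\mathrm{Visit}(i,X,Y)$.

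- If $i<I$, go through the four pairs of a half $X'$ of $X$ and a half $Y'$ of $Y$. Permute the tokens on $B_i$ so that $X'\cup Y'$ lies in $B_{i+1}$, and call $\mathrm{Visit}(i+1,X',Y')$.
- If $i=I$, execute every pending connection between $X$ and $Y$ by a path operation.

The 16 calls with $i=0$ execute all connections. They permute $B_i$ at most $4^{i+3}$ times, at a total cost of $O(n2^i\rho_i)$ for each $i$.

At least half of the nodes of $B_{I-1}$ are at least as far from $x$ as the farthest node of $B_I$. So each connection costs $O(\rho_{I-1})$ gates. All connections together cost $O(nd\rho_{I-1})=O(\Phi_d(H))$. ∎

No degree bound is needed here. On a two-dimensional lattice, for example, any $m\ge n$ commuting gates can be routed with $O(n\sqrt m)$ swaps.

### 4.2 Lower Bounds

We prove a weighted lower bound, which will also yield the bound on depth. We use the following partition theorem [21]. For every pseudometric $\delta$ on $n$ points and every $\theta>0$, there is a random partition into parts of diameter less than $\theta$ that separates any two points $u,v$ with probability $O(\log n)\,\delta(u,v)/\theta$.

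**Lemma 4.2.** *Let $A$ be typical and $w:V\to\mathbb R_{\ge0}$. Charge $w(u)+w(v)$ for each gate on an edge $\{u,v\}$. Then every full solution has total charge $W=\Omega(\Phi_d(H,w)/\log^4n)$.*

*Proof.* Write $\Phi=\Phi_d(H,w)$. We may assume $W<\Phi/64$. Let $\delta$ be the shortest-path pseudometric for the edge lengths $w(u)+w(v)$. Let $r_i(x)$ be the least radius of a closed $\delta$-ball around $x$ with at least $s_i$ nodes. Since $s_i\ge2$, we have $\rho_i(x,w)\le r_i(x)$.

For $r\ge r_1(x)$, the set $U_r=\{y:\delta(x,y)>r\}$ has at most $n/2$ nodes. Lemma 2.4 gives
$$n\rho_0(x,w)\le nr_1(x)+\int_{r_1(x)}^\infty|U_r|\,dr\le nr_1(x)+32\int_0^\infty t(U_r)\,dr\le nr_1(x)+32W.$$
Consequently, $\Phi/2\le2n\sum_{i=1}^I2^ir_i(x)$ for every $x$. The sets
$$X_i=\{x:r_i(x)\ge\theta_i\},\qquad\text{where }\theta_i=\frac{\Phi}{4In2^i}\text{ and }1\le i\le I,$$
therefore cover $V$.

Fix $i$. By the partition theorem, $V$ has a partition into parts $U$ of diameter less than $\theta_i$ with
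$$\sum_Ut(U)=O(W\log n/\theta_i).$$
A part that meets $X_i$ has at most $s_i-1<n/2^i$ nodes. By Lemma 2.4,
$$g(X_i)=O\Big(\frac{d\log n}{2^i}\cdot\frac{W\log n}{\theta_i}\Big)=O\big(ndI\log^2n\cdot W/\Phi\big).$$
Summing over $i$ gives $|C|=O(nd\log^4n\cdot W/\Phi)$. The claim follows from (A3). ∎

Combining Lemmas 2.3, 4.1 and 4.2 with $w=\mathbf 1$ gives the main result of this section.

**Theorem 4.3.** *For every connected $H$ and every $A$ with at most $nd$ connections, $\mathrm{MS}(H,A)+|C|=O(\Phi_d(H))$. With high probability, $A_{n,d}$ needs $\Omega(\Phi_d(H)/\log^4n)$ gates, simultaneously for all connected $H$.*

## 5 Depth on Arbitrary Hardware Graphs

In this section, we construct full solutions of depth $O(\Psi\log^8n)$, where $\Psi=\Psi_d(H)$ and $A$ has maximum degree at most $d$. We may assume that $n$ is large. We may also assume $d\le n/12$, because otherwise an edge colouring splits $A$ into $O(1)$ graphs of maximum degree at most $\lfloor n/12\rfloor$. Thus $s:=s_I\ge12$.

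### 5.1 Plans and Routing along Paths

A *plan* $P$ consists of a centre $x\in V$ and, for each $0\le i\le I$, a family $\mathcal P_i$ of $s_i$ paths that start at $x$ and end at distinct nodes. The one-node path is allowed. Given $P$, let $\gamma_i$ be a uniformly random path of $\mathcal P_i$, and let $y_i$ be its end.

**Lemma 5.1.** *There is a random plan with $\sum_{i=0}^In2^i\Pr[v\in\gamma_i]\le\Psi$ for every node $v$.*

*Proof.* The load of a fixed plan at $v$ is $\sum_in2^i\Pr[v\in\gamma_i\mid P]$. For given $w$, the minimum $w$-weighted load of a plan is exactly $\Phi_d(H,w)$. The minimax theorem gives the claim. ∎

A best plan for given $w$ is found by shortest-path computations. The ellipsoid method therefore computes $\Psi$, and such a distribution with polynomial support, in polynomial time.

We need two routing tools, which are proved in Appendix B.

**Lemma 5.2.** *Suppose that disjoint pairs of nodes are joined by walks with at most $\tau$ nodes each, and that each node lies on at most $\tau$ of the walks. Then one gate can be applied to the tokens of each pair, leaving all other tokens in place, in depth $O((\tau+\log n)\log^2n)$.*

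**Lemma 5.3.** *Every permutation of the tokens can be realized in depth $O(\Psi\log^3n)$.*

A long walk takes many layers, so it cannot be used often. The next lemma replaces each walk by random segments and uses long segments only rarely.

**Lemma 5.4.** *Give finitely many walks $\gamma$, with ends $\gamma^-$ and $\gamma^+$, weights $\lambda(\gamma)\ge0$. Suppose that the walks containing any given node have total weight at most $1$. Then there is a random set $M$ of disjoint node pairs with the following properties.*

1. *Any subset of the pairs in $M$ can be exchanged in expected depth $O(\log^3n)$.*
2. *For every $\xi:V\to\mathbb R$,*
$$\mathbb E\sum_{\{u,v\}\in M}(\xi(u)-\xi(v))^2\ge\Omega(1/\log n)\sum_\gamma\lambda(\gamma)\big(\xi(\gamma^-)-\xi(\gamma^+)\big)^2.$$

*Proof.* Shorten all walks to paths. For a path with $b$ nodes, let $J=\lfloor\log_2b\rfloor$. For $0\le j\le J$, choose $u_j$ uniformly among its first $2^j$ nodes and $v_j$ uniformly among its last $2^j$ nodes. The sequence $u_0,\dots,u_J,v_J,\dots,v_0$ leads from one end to the other along $2J+1$ subpaths, which we call *segments*.

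The segments $u_ju_{j+1}$ and $v_{j+1}v_j$ have class $j$, and $u_Jv_J$ has class $J$. A path has at most two segments of class $j$. Each has at most $2^{j+1}$ nodes, and it has a given node as an end with probability at most $2\cdot2^{-j}$.

For a path $\sigma$ with at least two nodes, put
$$\lambda_j(\sigma)=\sum_\gamma\lambda(\gamma)\,\mathbb E[\text{number of class-$j$ segments of $\gamma$ equal to }\sigma].$$
The $\lambda_j$-weight passing through any node is at most $2$. The $\lambda_j$-weight with an end at that node is at most $4\cdot2^{-j}$.

Choose a class $j\le\log_2n$ with probability $2^{-j-1}$, and put $M=\emptyset$ with the remaining probability. Mark each $\sigma$ independently with probability $2^j\lambda_j(\sigma)/16$. Keep the marked segments that share no end with another marked segment, and let $M$ consist of their pairs of ends.

A marked segment is kept with probability at least $1/2$. So the probability that $j$ is chosen and $\sigma$ is kept is at least $\lambda_j(\sigma)/64$. Property 2 follows from the Cauchy–Schwarz inequality over the $2J+1$ segments of each path.

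Given $j$, Chernoff's bound shows that the maximum number of marked segments through a node has expectation $O(2^j+\log n)$. By Lemma 5.2, the expected depth is
$$\sum_j2^{-j}\,O\big((2^j+\log n)\log^2n\big)=O(\log^3n).\qquad∎$$

### 5.2 Meeting Rounds

We want to execute connections between tokens that lie at the ends of two paths of $\mathcal P_I$. However, a node may be the end of too many long paths. We first spread such ends along other paths.

**Lemma 5.5.** *There are a number $T$ with $\Psi\le T=O(\Psi\log n)$, an integer $D\ge1$, a random plan $P$, and a random walk $\omega$ from the centre of $P$ to a node $z$, with the following properties. Put $R_i=n2^i/T$, $R=R_I$ and $\nu_P(v)=\Pr[z=v\mid P]$. Then, for every node $v$:*

- (a) $\sum_iR_i\Pr[v\in\gamma_i]\le1$;
- (b) *$\omega$ has at most $5D$ nodes, and* $\Pr[v\in\omega]\le6/R$;
- (c) $\Pr[z=v]\le3/(DR)$;
- (d) *$\nu_P(v)\le6/s$ for every $P$.*

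*Proof.* Sort the paths of $\mathcal P_I$ by their number of nodes. Call the first $\lceil s/2\rceil$ paths *short* and the last $\lceil s/2\rceil$ paths *long*. Each plan has a power of two $D$ such that its short paths have fewer than $2D$ nodes and its long paths have at least $D$ nodes. Condition the plan of Lemma 5.1 on the most likely value of $D$. Then (a) holds with $T=\Psi(1+\log_2n)$. A uniformly random short path contains $v$ with probability at most $2/R$, and so does a uniformly random long path.

Draw $P$ and a short path of $P$. Let $y$ be its end, and let $\alpha$ be the law of $y$. Call $y$ *popular* if $\alpha(y)>1/(DR)$. If $y$ is not popular, stop with $z=y$. Otherwise, continue as follows.

1. Draw a new plan $P'$ and a short path of $P'$, jointly conditioned on this path ending at $y$.
2. Follow this path back to the centre of $P'$.
3. Follow a random long path of $P'$, and stop at a uniformly random node $z$ among its first $D$ nodes.

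If these steps were performed for every $y$, the new plan and its paths would have their unconditioned laws. This proves (b). It also shows that the probability $K(y,v)$ of reaching $v$ from $y$ by these steps satisfies
$$\sum_y\alpha(y)K(y,v)\le\frac2{DR}.$$
Stopping at an unpopular node adds at most $1/(DR)$, which proves (c). Finally, a given node is the end of the first path with probability at most $2/s$ given $P$. Hence
$$\nu_P(v)\le\frac2s+\frac2s\sum_{y\text{ popular}}K(y,v)\le\frac2s+\frac2s\,DR\sum_y\alpha(y)K(y,v)\le\frac6s.\qquad∎$$

From now on, $P$ has the law of Lemma 5.5. Note that $n^2/T\le sR\le2n^2/T$ and $ds\le4n$. Let $(\omega',z')$ be a copy of $(\omega,z)$ that is independent of it given $P$. Define
$$\kappa(u,v)=\frac{sDR}{18}\Pr[z=u,\ z'=v]=\frac{sDR}{18}\,\mathbb E[\nu_P(u)\nu_P(v)].$$
By (c) and (d), we have $\kappa(u,v)\le1$ and $\sum_v\kappa(u,v)\le s/6$.

A *meeting round* at a placement $f$ is active with probability $1/D$, and otherwise does nothing. An active round *selects* each connection $\{p,q\}$ independently with probability $\kappa(f(p),f(q))$. For each selected connection, it independently draws a walk consisting of $\omega$ reversed and then $\omega'$, conditioned on $(z,z')=(f(p),f(q))$. It then executes those selected connections that are still pending. The placement does not change.

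**Lemma 5.6.** *At a uniformly random placement, a meeting round can be implemented in expected depth $O(\log^4n)$.*

*Proof.* Condition on the round being active. We use the bound $N(N-1)\cdots(N-j+1)\ge(N/e)^j$ for $j\le N$.

Any $j$ given connections at a token $p$ are all selected with probability at most $(es/(6(n-1)))^j$. There are at most $d^j/j!$ choices of them. So $p$ lies in at least $j$ selected connections with probability at most $O(1)^j/j!$.

Next, fix a node $v$ and $j$ disjoint connections. By (b), the probability that all of them are selected with walks through $v$ is at most
$$\Big(\frac{sDR}{18}\cdot\frac{12}R\Big)^j\Big(\frac en\Big)^{2j}.$$
There are at most $(nd)^j/j!$ choices of these connections, so the union bound gives $O(D)^j/j!$.

With probability at least $1-n^{-3}$, the selected connections therefore split into $O(\log n)$ matchings, each with $O(D+\log n)$ walks through every node. Lemma 5.2 executes them in depth $O((D+\log n)\log^3n)$. In the remaining case, we execute them one by one in depth $O(n^3)$. Multiplying by the probability $1/D$ of being active gives the claim. ∎

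### 5.3 Stirring and Entropy

Take $\gamma_i$ independent of $\omega$ given $P$. Following $\omega$ backwards and then $\gamma_i$ gives a random walk from $z$ to $y_i$. Multiply its law by $R_i/13$ and sum over $i$. By (a), (b) and $\sum_iR_i\le2R$, the resulting weights satisfy the hypothesis of Lemma 5.4.

A *stirring round* draws the corresponding set $M$ and exchanges each of its pairs independently with probability $1/2$. Algorithm 1 alternates the two kinds of rounds.

> **Algorithm 1**
>
> **Input:** An instance $(H,A)$ and an initial placement.
> **Output:** A full solution, with high probability.
>
> 1. Repeat the following $\Theta(\log^3n)$ times:
>    1. Move the tokens to a fresh uniformly random placement.
>    2. Perform $\lceil T\rceil$ *iterations*, each consisting of a meeting round followed by a stirring round.
> 2. Restore the initial placement.

We must show that the meeting rounds do not keep selecting the same connections. The key fact is that a token distribution concentrated on the meeting nodes has large energy, and is therefore spread quickly by stirring. For a probability vector $\varphi$ on $V$, define this energy by
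$$\mathcal E(\varphi)=\sum_{i=0}^IR_i\,\mathbb E\Big(\sqrt{\varphi(z)}-\sqrt{\varphi(y_i)}\Big)^2.$$

**Lemma 5.7.** *Every probability vector $\varphi$ satisfies*
$$\frac{n^2}T\,\mathbb E\langle\nu_P,\varphi\rangle^2\le\frac{16}T+32\,\mathcal E(\varphi).$$

*Proof.* Fix $P$ and put $a=\langle\nu_P,\varphi\rangle=\mathbb E[\varphi(z)\mid P]$. If $a\le4/n$, then $n^2a^2/T\le16/T$.

Otherwise, choose $i\ge0$ with $4\cdot2^i/n\le a<8\cdot2^i/n$. By (d), we have $a\le6\cdot2^I/n$, so $i\le I$. The node $y_i$ is uniform on $s_i$ nodes, so $\mathbb E[\varphi(y_i)\mid P]\le2^i/n\le a/4$. The triangle inequality in $L^2$ gives
$$R_i\,\mathbb E\Big[\big(\sqrt{\varphi(z)}-\sqrt{\varphi(y_i)}\big)^2\,\Big|\,P\Big]\ge\frac{n2^i}T\cdot\frac a4\ge\frac{n^2a^2}{32\,T}.$$
Averaging over $P$ proves the lemma. ∎

**Lemma 5.8.** *Starting from a uniformly random placement, $\lceil T\rceil$ iterations select each given connection with probability $\Omega(1/\log^2n)$.*

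*Proof.* Let $N$ be the number of times that $\{p,q\}$ is selected. When the two tokens are at $u$ and $v$, a meeting round selects them with probability $\frac{sR}{18}\mathbb E[\nu_P(u)\nu_P(v)]$. Stirring preserves the uniform distribution on placements, and $\Pr[z=z']\le6/s\le1/2$. Hence
$$\mathbb EN\ge T\cdot\frac{sR}{18}\cdot\frac1{2n^2}\ge\frac1{36}.$$

We claim that from every *fixed* placement, the expected number of selections in $\lceil T\rceil$ iterations is $O(\log^2n)$. Applying the claim after the first selection gives $\mathbb EN\le O(\log^2n)\Pr[N\ge1]$, which proves the lemma.

To prove the claim, let $u_t$ and $v_t$ be the positions of $p$ and $q$ after $t$ stirring rounds. Let $\varphi_t$ and $\psi_t$ be their laws conditioned on the sets $M_1,\dots,M_t$ drawn in these rounds. For every $\xi:V\to\mathbb R$,
$$\mathbb E[\xi(u_t)\xi(v_t)\mid M_1,\dots,M_t]\le\langle\xi,\varphi_t\rangle\langle\xi,\psi_t\rangle. \tag{3}$$

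To see this, consider a single pair that is exchanged with probability $1/2$. Let $\bar\xi$ be obtained from $\xi$ by averaging its two values on this pair. If the tokens are at $u,v$ before the exchange, the expected product of their $\xi$-values afterwards is at most $\bar\xi(u)\bar\xi(v)$. Equality holds unless $\{u,v\}$ is the pair itself, and in that case we use $ab\le((a+b)/2)^2$. Backward induction over all pairs gives (3).

Apply (3) to $\xi=\nu_P$, where $P$ is independent of the stirring. Then use $ab\le(a^2+b^2)/2$, the bound $sR\le2n^2/T$ and Lemma 5.7. It follows that the meeting round after $t$ stirring rounds selects $\{p,q\}$ with probability
$$O\big(1/T+\mathbb E\,\mathcal E(\varphi_t)+\mathbb E\,\mathcal E(\psi_t)\big). \tag{4}$$

The vector $\varphi_{t+1}$ arises from $\varphi_t$ by averaging on the pairs of $M_{t+1}$. By Pinsker's inequality, averaging two entries $a,b$ with $a+b>0$ raises the Shannon entropy $\mathrm{Ent}$ by at least
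$$\frac{(a-b)^2}{2(a+b)}\ge\frac12\big(\sqrt a-\sqrt b\big)^2.$$
Since $M_{t+1}$ is independent of $\varphi_t$, Lemma 5.4 yields
$$\mathbb E[\mathrm{Ent}(\varphi_{t+1})-\mathrm{Ent}(\varphi_t)]\ge\Omega(1/\log n)\,\mathbb E\,\mathcal E(\varphi_t).$$
The entropy lies between $0$ and $\ln n$, so $\sum_t\mathbb E\,\mathcal E(\varphi_t)=O(\log^2n)$. The same holds for $\psi_t$. Summing (4) over $t$ proves the claim. ∎

We can now prove the characterization of depth.

**Theorem 5.9.** *For every connected $H$ and every $A$ of maximum degree at most $d$,*
$$\mathrm{MD}(H,A)=O\big(\Psi_d(H)\log^8n\big),$$
*and such a full solution can be found in randomized polynomial time. With high probability,*
$$\mathrm{MD}(H,A_{n,d})=\Omega\big(\Psi_d(H)/\log^4n\big)$$
*simultaneously for all connected $H$. The implied constants are absolute.*

*Proof.* By Lemma 5.8 and a union bound, Algorithm 1 executes all connections with probability at least $1-1/n$. The placement is uniformly random in every meeting round. By Lemmas 5.3, 5.4 and 5.6, the expected depth is therefore
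$$O(\log^3n)\cdot O(\Psi\log^3n+T\log^4n)=O(\Psi\log^8n).$$
By Markov's inequality, a run is complete and has depth of this order with constant probability. All distributions of plans and walks used in the rounds have polynomial support, and $T$ is polynomially bounded. So the algorithm runs in polynomial time.

For the lower bound, let $w$ attain the maximum in Definition 2.1. Each layer is a matching, so it has charge at most $w(V)=1$. Now apply Lemmas 2.3 and 4.2. ∎

Every weighting of the nodes thus certifies a lower bound on depth. We give one application.

**Corollary 5.10.** *With high probability, $\mathrm{MD}(H,A_{n,d})=\Omega(\sqrt{nd}/\log^4n)$ for every connected planar $H$.*

*Proof.* For $0<\varepsilon<1$, one can remove $O(\sqrt{n/\varepsilon})$ nodes from a planar graph so that every component has at most $\varepsilon n$ nodes [22]. Let $S$ be such a set for $\varepsilon=1/(2d)$, and let $w$ be uniform on $S$. From any node $x$, at most $s_I/2$ nodes can be reached without using $S$. Hence $\rho_I(x,w)\ge1/(2|S|)$, and $\Psi_d(H)=\Omega(nd/|S|)=\Omega(\sqrt{nd})$. ∎

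## 6 Conclusion

We determined how the cost of routing commuting gates depends on the density of the algorithm graph. On two-dimensional lattices, the worst-case depth is $\Theta(\sqrt{nd})$ and the worst-case swap count is $\Theta(n\sqrt{nd})$. On an arbitrary hardware graph, $\Phi_d(H)$ and $\Psi_d(H)$ give gate count and depth up to polylogarithmic factors. Random instances attain all of these bounds. The results are asymptotic, and we have not tried to make the constants competitive on present devices.

The following questions remain open:

- How far can the logarithmic gaps in Theorems 4.3 and 5.9 be reduced?
- Our algorithms are near-optimal for typical algorithm graphs, but structured graphs can be much cheaper. How well can the optimum of each individual instance be approximated on a grid?
- Does the bound $\Omega(\sqrt{nd})$ persist if the circuit may be resynthesized from arbitrary two-qubit gates?

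## A Proof of Lemma 2.3

**Inequality (2).** The number of permutations whose connections all lie in $F$ is at most
$$\prod_{p\in Q}(\deg_F(p)+1)\le(2|F|/n+1)^n.$$
Divide by $n!\ge(n/e)^n$ and use the independence of the $h$ permutations.

**Property (A1).** By Friedman's theorem [23], for every fixed $\eta>0$ the 4-regular multigraph defined by $\sigma_1$ and $\sigma_2$ has second eigenvalue at most $2\sqrt3+\eta$ with high probability. For small $\eta$, this is less than $7/2$. At least $\frac12|X|(n-|X|)/n\ge|X|/4$ edges then leave $X$. They form a bipartite multigraph of maximum degree at most four, so at least a quarter of them form a matching.

**Property (A2).** Let $|X|=a\ge1$ and $j=\lceil3a\ln n+4da^2/n\rceil$. The probability that at least $j$ pairs $(i,p)\in[h]\times X$ satisfy $\sigma_i(p)\in X$ is at most
$$\binom{ha}j\Big(\frac an\Big)^j\le(e/8)^j\le n^{-3a}.$$
There are at most $n^a$ sets of size $a$, so a union bound finishes the proof.

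**Property (A3).** If $d\le1000$, then (A1) gives $|C|\ge n/2\ge nd/2000$. Otherwise, let $m=\lfloor nd/1000\rfloor$ and $y=n^2/m$. Then $n\le m\le nh/2$ and $y\ge1000$. Summing (2) over all sets $F$ of size $m$ gives
$$\Pr[|C|\le m]\le(ey)^m(3e/y)^{nh}\le\big(3e^{3/2}/\sqrt y\big)^{nh}\le2^{-nh}.\qquad∎$$

## B Proofs of the Routing Lemmas

### B.1 Proof of Lemma 5.2

Shorten the walks to paths $\gamma^j$ from $u_j$ to $v_j$. We may then assume $\tau\le n$. Let $K$ be an integer equal to a sufficiently large constant times $\log n$, rounded up. We move the token on $u_j$, called the *traveller*, towards $v_j$ in hops of length $O(K)$.

Cut the interior of $\gamma^j$ into consecutive blocks $1,\dots,r_j$ of $K$ nodes each, leaving fewer than $K$ nodes at the end. Block $0$ is $\{u_j\}$ and block $r_j+1$ is $\{v_j\}$. *Hop $i$* is the subpath from the start of block $i-1$ to the end of block $i$. It has at most $2K$ nodes, and each node of $\gamma^j$ lies in at most two of its hops.

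Give each path an independent uniform delay $\delta_j\in\{1,\dots,\lceil48\tau/K\rceil\}$, and assign its hop $i$ to phase $\delta_j+i$. There are $O(\tau/K+1)$ phases. In each phase, a given node lies in at most $K/24$ hops in expectation.

Also colour the nodes uniformly and independently by $\mathbb Z_3$, except that $u_j$ and $v_j$ receive the same colour. By the Chernoff–Hoeffding bounds, the following hold with high probability:

- In every phase, each node lies in at most $K/6$ hops.
- Every block with $K$ nodes contains at least $K/6$ nodes of each colour.

We treat the pairs of each colour $a$ separately. In phase $t$, every traveller performing a hop $i\le r_j$ chooses a *landing node* in block $i$. This node must have colour $a+1$ if $t$ is odd and colour $a+2$ if $t$ is even. By the two properties above and Hall's theorem, the landing nodes of a phase can be chosen distinct. Each such traveller is exchanged with the token on its landing node. In hop $r_j+1$, we instead apply the required gate to the traveller and the token on $v_j$.

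Before a phase, the active travellers occupy nodes of colour $a$ or landing nodes of the previous phase. The path operations of a phase therefore have disjoint ends. They displace neither a traveller that has yet to start nor a token waiting on some $v_j$.

Each hop meets $O(K^2)$ other hops of its phase. A greedy colouring of the hops thus implements the phase in depth $O(K^3)$.

After the last phase, we undo the exchanges with landing nodes in reverse order. This returns all tokens to their nodes, except that the two tokens of a pair have traded places if their gate was a swap. The total depth is $O((\tau+K)K^2)$. ∎

### B.2 Proof of Lemma 5.3

It suffices to exchange a set of disjoint pairs. Take the random plan of Lemma 5.1, and let $\gamma^y$ be the path of $\mathcal P_0$ that ends at $y$. Then
$$\sum_y\Pr[v\in\gamma^y]\le\Psi\qquad\text{for every node }v.$$
Put $b=\lceil8\Psi\rceil$. Call $y$ *near* if $\gamma^y$ has at most $b$ nodes with probability at least $3/4$.

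Start an independent walker at every node. A walker stops when it is at a near node. At any other node $y$, it draws $\gamma^y$ conditioned on having more than $b$ nodes. It then moves along this path to a uniformly random one of its last $b$ nodes.

The probability of a move from $y$ to $v$ is at most $4\Pr[v\in\gamma^y]/b$. Summed over $y$, this is at most $1/2$. By induction, the expected number of walkers at any given node after exactly $j$ moves is at most $2^{-j}$. So each node is visited at most twice in expectation, and with high probability all walkers stop within $O(\log n)$ moves.

Consider a pair to be exchanged, and suppose that its two walkers stop at $y$ and $y'$. Draw a plan conditioned on both $\gamma^y$ and $\gamma^{y'}$ having at most $b$ nodes. This event has probability at least $1/2$. Joining $y$ and $y'$ through the centre completes a walk between the two nodes of the pair. With high probability, all these walks have $O(\Psi\log n)$ nodes.

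Each visit to a node $y$ contributes at most one path, which contains $v$ with probability at most $4\Pr[v\in\gamma^y]$. The expected number of walks through $v$ is therefore at most $8\Psi$. The walks of different pairs are independent. By Chernoff's bound, with high probability each node lies on $O(\Psi+\log n)$ of them. Lemma 5.2 with $\tau=O(\Psi\log n)$ completes the proof. ∎
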